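# A NOTE ON THE CHAIN RULE FOR LIMITING FRÉCHET SUBDIFFERENTIALS

Claude

*Autonomous unpublished manuscript*

We derive from Ekeland's principle, with no prior subdifferential calculus, the Jourani–Thibault formula for a locally Lipschitz function composed with a compactly Lipschitzian mapping, acting from a reflexive space into a Banach space with an equivalent Fréchet differentiable norm. A variant of the proof covers Asplund spaces without renorming or separable reduction.

## 1. INTRODUCTION

Jourani and Thibault [14] proved the inclusion

$$(1)\qquad \partial_F(g\circ G)(x_0)\subset\bigcup_{y^*\in\partial_F g(G(x_0))}\partial_F(y^*\circ G)(x_0)$$

for $g$ locally Lipschitz and $G:X\to Y$ compactly Lipschitzian, when $X$ is reflexive and $Y$ has an equivalent Fréchet differentiable norm. They apply Kruger's sum rule [15] to $g$ plus the indicator function of the graph of $G$. They then use the sum rule again, a lemma on Clarke subgradients, and the sequential closedness of $\partial_F$, which they take from Ioffe [12]. Mordukhovich and Shao [18] extended (1) to Asplund spaces by combining a chain rule involving coderivatives with a scalarization theorem (see also [17, Chapter 3] and, for a recent directional version, [16]). That route depends on the fuzzy sum rule, obtained in Asplund spaces by separable reduction [6].

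Here we show that one elementary lemma on Lipschitz functions, used twice, is enough. The lemma replaces the outer function $g$ in $f+g\circ G$ by a linear functional and leaves $f$ untouched. Its first use produces $y^*$, and its second produces subgradients of $y^*\circ G$. Graphs, extended-valued functions, normal cones, coderivatives and Clarke subgradients do not appear. We pass to the limit only through the definition of $\partial_F$, so no limiting sum rule or closedness theorem is needed.

The simplification lies in this reduction to a single lemma, and the devices themselves are known. The lemma is a fuzzy chain rule of the kind found in [1, 3], and its proof uses the decoupling penalty familiar from [11, 1]. The splitting $y_n^*=y^*+(y_n^*-y^*)$, with compactness used to discard the second term, comes from [14] and also occurs in [17, Theorem 3.28].

Section 2 contains the whole proof of the theorem of [14]. Section 3 is a supplement, which recovers the Asplund case directly from the differentiability of convex functions.

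## 2. THE FORMULA FOR COMPOSITE FUNCTIONS

Throughout, $X$ and $Y$ are real Banach spaces with closed unit balls $B_X$ and $B_Y$, and $X\times Y$ carries the sum norm. For $\varepsilon>0$, we write $x^*\in\delta_F^\varepsilon f(x)$ if

$$\langle x^*,u-x\rangle\le f(u)-f(x)+\varepsilon\|u-x\|\quad\text{for all }u\text{ near }x.$$

If $f$ is $k$-Lipschitz near $x$, this forces $\|x^*\|\le k+\varepsilon$. For $f$ Lipschitz around $x_0$, the limiting Fréchet subdifferential $\partial_Ff(x_0)$ consists of the $w^*$-limits of sequences $x_n^*\in\delta_F^{\varepsilon_n}f(x_n)$ with $x_n\to x_0$ and $\varepsilon_n\downarrow0$. It is unchanged by equivalent renorming.

Our only variational tool is Ekeland's principle.

**THEOREM 1.** [5] *Let $\Phi$ be a continuous real function on a complete metric space $(M,d)$, let $\eta,r>0$, and suppose that $\Phi(m_0)<\inf_M\Phi+\eta r$. Then some $m\in M$ with $d(m,m_0)<r$ minimizes $\Phi+\eta\,d(\cdot,m)$ over $M$.*

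Call a norm *smooth* if it is Fréchet differentiable away from the origin. Its square is then Fréchet differentiable everywhere. We use two classical facts about Banach spaces.

- (a) Every reflexive space has an equivalent smooth norm (see [4]).
- (b) If $Y$ has an equivalent smooth norm, every bounded sequence in $Y^*$ has a $w^*$-convergent subsequence [10].

Following Thibault [20], we call $G:X\to Y$ *compactly Lipschitzian* at $x_0$ if there are norm compact sets $K(v)\subset Y$ for $v\in X$, a function $\tau:(0,1]\times X\times X\to\mathbb R_+$, and neighbourhoods $X_0$ of $x_0$ and $V$ of $0$, such that:

- (i) $\tau(t,x,v)\to0$ as $t\downarrow0$ and $x\to x_0$, both for each fixed $v$ and as $v\to0$ jointly;
- (ii) $t^{-1}(G(x+tv)-G(x))\in K(v)+\tau(t,x,v)B_Y$ whenever $x\in X_0$, $v\in V$ and $0<t\le1$;
- (iii) $K$ is upper semicontinuous at $0$, and $K(0)=\{0\}$.

Such a mapping is Lipschitz around $x_0$. Indeed, for some $\rho\in(0,1]$ the quotient in (ii) has norm at most $2$ whenever $t$, $\|v\|$ and $\|x-x_0\|$ are at most $\rho$. Writing $x'-x=tv$ with $\|v\|=\rho$ gives $\|G(x')-G(x)\|\le2\rho^{-1}\|x'-x\|$ for $x,x'$ near $x_0$.

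**LEMMA 2.** *Assume that the norm of $Y$ is smooth. Let $f:X\to\mathbb R$ and $G:X\to Y$ be Lipschitz around $a$, and let $g:Y\to\mathbb R$ be Lipschitz around $b:=G(a)$. If $x^*\in\delta_F^\varepsilon(f+g\circ G)(a)$, then there are $x\in a+\varepsilon B_X$, $y\in b+\varepsilon B_Y$ and $y^*\in Y^*$ with*

$$y^*\in\delta_F^{3\varepsilon}g(y)\qquad\text{and}\qquad x^*\in\delta_F^{3\varepsilon}(f+y^*\circ G)(x).$$

**PROOF:** Replacing $f$ by $f-x^*$, we may suppose that $x^*=0$. Choose $k\ge1$ and $r\in(0,\varepsilon]$ so that $f$ and $G$ are $k$-Lipschitz on $A:=a+rB_X$, the function $g$ is $k$-Lipschitz on $C:=b+2krB_Y$, and $a$ minimizes

$$\varphi:=f+g\circ G+\varepsilon\|\cdot-a\|$$

over $A$. Take $\lambda>k^2/(4\varepsilon r)$ and define, on $A\times C$,

$$\Phi(u,w)=f(u)+g(w)+\varepsilon\|u-a\|+\lambda\|G(u)-w\|^2 .$$

With $d=\|G(u)-w\|$ we have

$$\Phi(u,w)\ge\varphi(u)-kd+\lambda d^2\ge\Phi(a,b)-k^2/(4\lambda).$$

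By Theorem 1 there is a point $(x,y)$ at distance less than $r$ from $(a,b)$, hence interior to $A\times C$, which minimizes

$$(u,w)\mapsto\Phi(u,w)+\varepsilon\|u-x\|+\varepsilon\|w-y\|.$$

Let $y^*$ be the derivative of $\lambda\|\cdot\|^2$ at $G(x)-y$. Varying $w$ alone, and then $u$ alone, we obtain

$$\begin{aligned}
0&\le g(w)-g(y)-\langle y^*,w-y\rangle+\varepsilon\|w-y\|+o(\|w-y\|),\\
0&\le f(u)-f(x)+\langle y^*,G(u)-G(x)\rangle+2\varepsilon\|u-x\|+o(\|G(u)-G(x)\|).
\end{aligned}$$

Since $G$ is Lipschitz, the last remainder is $o(\|u-x\|)$, and both inclusions follow. □

**THEOREM 3.** *Suppose that $X$ is reflexive and that $Y$ has an equivalent smooth norm. If $G:X\to Y$ is compactly Lipschitzian at $x_0$ and $g:Y\to\mathbb R$ is Lipschitz around $y_0:=G(x_0)$, then (1) holds.*

**PROOF:** By (a) we may assume that both norms are smooth. Let $x^*\in\partial_F(g\circ G)(x_0)$, and choose $x_n\to x_0$, $\varepsilon_n\downarrow0$ and $x_n^*\in\delta_F^{\varepsilon_n}(g\circ G)(x_n)$ with $x_n^*\xrightarrow{w^*}x^*$. We consider only large $n$.

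Lemma 2 with $f=0$ gives $u_n\to x_0$, $y_n\to y_0$ and $y_n^*$ such that

$$y_n^*\in\delta_F^{3\varepsilon_n}g(y_n),\qquad x_n^*\in\delta_F^{3\varepsilon_n}(y_n^*\circ G)(u_n).$$

The sequence $(y_n^*)$ is bounded because $g$ is Lipschitz around $y_0$. By (b) we may pass to a subsequence and assume that $y_n^*\xrightarrow{w^*}y^*$. Then $y^*\in\partial_Fg(y_0)$ by definition.

Put $z_n^*=y_n^*-y^*$, so that $y_n^*\circ G=z_n^*\circ G+y^*\circ G$. Apply Lemma 2 again, now at $u_n$, with $f=z_n^*\circ G$, with the identity of $X$ as inner mapping and with $y^*\circ G$ as outer function. This gives $p_n\to x_0$, $q_n\to x_0$ and $q_n^*\in X^*$ such that

$$(2)\qquad q_n^*\in\delta_F^{9\varepsilon_n}(y^*\circ G)(q_n),\qquad x_n^*-q_n^*\in\delta_F^{9\varepsilon_n}(z_n^*\circ G)(p_n).$$

Fix $v\in V$. Test the second inclusion at $p_n+t_nv$, with $t_n\in(0,1/n]$ small enough. By (ii),

$$(3)\qquad\langle x_n^*-q_n^*,v\rangle\le\max_{z\in K(v)}\langle z_n^*,z\rangle+\|z_n^*\|\,\tau(t_n,p_n,v)+9\varepsilon_n\|v\|.$$

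The sequence $(z_n^*)$ is bounded and $w^*$-null, so it tends to zero uniformly on the compact set $K(v)$. Together with (i), this shows that the right side of (3) tends to zero. Using $v$ and $-v$ in a ball about $0$ contained in $V$, we get $x_n^*-q_n^*\xrightarrow{w^*}0$. Thus $q_n^*\xrightarrow{w^*}x^*$, and the first inclusion in (2) gives $x^*\in\partial_F(y^*\circ G)(x_0)$. □

As in [14], the formula carries over to the approximate subdifferential $\partial_A$.

**COROLLARY 4.** *Let $X$ and $Y$ be reflexive, and let $G$ and $g$ be as in Theorem 3. Then (1) holds with $\partial_A$ in place of $\partial_F$.*

**PROOF:** Theorem 3 applies by (a), and $\partial_A=\partial_F$ for locally Lipschitz functions on reflexive spaces (see [12, 14]). □

**REMARK.** The hypotheses on the spaces enter the proof of Theorem 3 only through the conclusion of (b) and through Lemma 2, used once with target $Y$ and once with target $X$.

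## 3. THE CASE OF ASPLUND SPACES

A Banach space is *Asplund* if every continuous convex function on it is Fréchet differentiable on a dense set. Reflexive spaces and spaces with a smooth norm are Asplund (see [19]). We now obtain from this definition the two ingredients named in the Remark.

The first is classical, and we recall the argument. Let $Y$ be Asplund and $(y_n^*)$ bounded in $Y^*$. The continuous sublinear function $p(v)=\limsup_n\langle y_n^*,v\rangle$ has a derivative $y^*$ at some point $e$. Along a subsequence with $\langle y_n^*,e\rangle\to p(e)$, we have

$$\limsup\langle y_n^*,v\rangle\le t^{-1}(p(e+tv)-p(e))\qquad(v\in Y,\ t>0).$$

Letting $t\downarrow0$ for $v$ and $-v$ shows that this subsequence $w^*$-converges to $y^*$.

For the second we need the following known fact [8]. We prove it by the maximal slope method of Fitzpatrick [9] and of Fabian and Preiss [7].

**LEMMA 5.** *Let $\psi$ be a Lipschitz function on an open ball $U$ of an Asplund space $Y$, and let $\eta>0$. Then $\delta_F^\eta\psi(z)\ne\emptyset$ for some $z\in U$.*

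**PROOF:** Set

$$p(v)=\sup\{t^{-1}(\psi(z+tv)-\psi(z)):\ t>0,\ z\in U,\ z+tv\in U\}.$$

This function is positively homogeneous and bounded on $B_Y$. It is subadditive, because a segment in $U$ with direction $v+w$ can be replaced by a fine staircase in $U$ with the same endpoints and with steps in the directions $v$ and $w$. Hence $p$ is convex and continuous, and has a Fréchet derivative $y^*$ at some point $e$. Choose $\rho>0$ such that

$$p(e-v)\le p(e)-\langle y^*,v\rangle+\eta\rho/2\quad\text{whenever }\|v\|=\rho,$$

and put $m=p(e)-\eta\rho/2$. There are $T>0$ and a segment $[z_0,z_0+Te]\subset U$ with $\psi(z_0+Te)-\psi(z_0)>mT$. So $s\mapsto\psi(z_0+se)-ms$ attains its minimum over $[0,T]$ at some $s<T$. Put $z=z_0+se$. For all small $t>0$ and all $v$ of norm $\rho$,

$$\begin{aligned}\psi(z+tv)&\ge\psi(z+te)-tp(e-v)\\&\ge\psi(z)+tm-tp(e-v)\ge\psi(z)+\langle y^*,tv\rangle-\eta\|tv\|.\end{aligned}$$

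Thus $y^*\in\delta_F^\eta\psi(z)$. □

We can now find the multiplier $y^*$ of Lemma 2 as a subgradient of a value function. For this idea see [2], and for the link between dense subdifferentiability and fuzzy calculus see [13].

**PROPOSITION 6.** *Lemma 2 remains true when $Y$ is only assumed to be Asplund. Consequently (1) holds whenever $X$ and $Y$ are Asplund, $G$ is compactly Lipschitzian at $x_0$, and $g$ is Lipschitz around $G(x_0)$.*

**PROOF:** Take $x^*=0$ and $k,r,A,\varphi$ as in the proof of Lemma 2. Let $\eta=\varepsilon/(3k)$, and let $U$ be the open ball of $Y$ with centre $0$ and radius $s\in(0,r)$, to be specified below. For $u\in A$ and $z\in U$ set

$$F(u,z)=f(u)+g(G(u)+z)+2\varepsilon\|u-a\|,\qquad\psi(z)=\inf_{u\in A}F(u,z).$$

Then $\psi$ is $k$-Lipschitz, and

$$(4)\qquad F(u,z)\ge\varphi(a)+\varepsilon\|u-a\|-ks,\qquad\psi(z)\le\varphi(a)+ks.$$

Lemma 5 gives $y^*\in Y^*$ and a ball $Z=\bar z+\rho B_Y\subset U$, with $0<\rho<s$, such that

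$$H(u,z):=F(u,z)-\langle y^*,z-\bar z\rangle+\eta\|z-\bar z\|\ge\psi(\bar z)\quad\text{on }A\times Z.$$

Pick $\bar u\in A$ with $H(\bar u,\bar z)=F(\bar u,\bar z)<\psi(\bar z)+\eta\rho$. By (4), $\varepsilon\|\bar u-a\|\le(2k+\eta)s$. Theorem 1 gives a point $(x,z)$, at distance less than $\rho$ from $(\bar u,\bar z)$, which minimizes $H+\eta\|\cdot-(x,z)\|$ over $A\times Z$. Put $y=G(x)+z$. Then

$$\|x-a\|\le\bigl(1+(2k+\eta)/\varepsilon\bigr)s,\qquad\|y-b\|\le k\|x-a\|+s,$$

so both distances are less than $r$ if $s$ is chosen small enough in terms of $k,\varepsilon,r$. In particular $(x,z)$ is interior to $A\times Z$.

For $(u,w)$ near $(x,y)$, compare $(x,z)$ with $(u,w-G(u))$. Since $\eta+2k\eta\le\varepsilon$, minimality gives

$$\begin{aligned}0\le{}&f(u)-f(x)+\langle y^*,G(u)-G(x)\rangle+3\varepsilon\|u-x\|\\&+g(w)-g(y)-\langle y^*,w-y\rangle+2\eta\|w-y\|.\end{aligned}$$

Taking $u=x$, and then $w=y$, yields the two inclusions of Lemma 2. The last assertion follows from the Remark in Section 2. □
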